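# Statistical Optimization with Nonlinear Constraints: The Worst Case of the Robust Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs with $p\ge 2$ variables and $m$ constraints, each with a parameter in $\mathbb R^q$ that is observed once under iid noise. For linear constraints, Gaussian noise of level $\sigma$ and $p\approx m$, Xu, Caramanis and Mannor showed that robust optimization with a radius $\gamma$ of order $\sigma$ satisfies most true constraints. They left the nonlinear case open. For constraints that are convex in the decision and in the parameter, we determine the worst-case expected fraction of violations, for every compact convex uncertainty set and every noise law with a density. The answer is exact when $p>m$, and asymptotically exact as $m\to\infty$ otherwise. For Gaussian noise, any radius $\gamma\le(1-\epsilon)\sigma\sqrt q$, and $m,q\to\infty$, it equals $\min\{1,\,p/(m\Phi(\gamma/\sigma))\}+o(1)$. At $p=m$, therefore, almost every constraint can fail.

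For Gaussian noise we also give two positive results with matching lower bounds. When $p\approx m$, constraints of algebraic complexity $k\le 2q$ need a radius of order $\sigma\sqrt{\log k}$ in the worst case, and this suffices. For jointly convex constraints, a nearly optimal centroid violates $O(p\sigma^2/\gamma^2)$ constraints. For $1\le\gamma^2/\sigma^2\le\min\{p,q\}/2$, no method improves on the order $\min\{m,p\sigma^2/\gamma^2\}$.

## 1 Introduction

The data of a large optimization problem are usually estimates, and an optimizer can overfit them just as a learning algorithm can. Robust optimization guards against this by enforcing each constraint over an uncertainty set around the estimate. If that set is a confidence region, the solution is safe for a trivial reason. In high dimensions, however, confidence regions are large. With Gaussian noise of level $\sigma$ in each of $q$ coordinates, a confidence ball has radius about $\sigma\sqrt q$.

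Xu, Caramanis and Mannor (2012; see also 2016) showed that linear programs need much less. When the numbers of variables and constraints are comparable, a radius of order $\sigma$ makes the solution satisfy most true constraints. They formulate their model for convex constraints, analyze the linear case, and propose the nonlinear case as an open direction. There is good reason to expect an extension. If a fixed decision violates a constraint that is convex in its parameter, one direction in parameter space certifies the violation, and the noise in one direction has size $\sigma$.

We show that the extension is false, and we determine what replaces it. A convex program can record the noise in its optimal solution, and then use the record to violate constraints in directions where the noise hides the violation. We match the most economical way of doing this with an upper bound. In particular, with more variables than constraints, the trivial confidence-region guarantee is the best one available, whatever the shape of the compact convex uncertainty set. For Gaussian noise, we then show how much of the linear theory can be recovered by restricting the constraints or by changing the method.

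Small uncertainty sets are classically justified for decisions that do not depend on the noise (Bertsimas & Sim, 2004; Bertsimas et al., 2021). For dependent decisions, Yabe and Maehara (2020) reduce the radius in a large-sample limit, and Thind et al. (2026) show that a margin calibrated at random points may fail at the optimizer. Our upper bound uses the leave-one-out argument for random convex programs (Gärtner & Welzl, 2001; Calafiore & Campi, 2005). In that literature, which includes the sharp bounds and linear programming representations of Calafiore (2026), a solution is tested on a fresh constraint. Here it is tested on the noiseless versions of the constraints that produced it.

The idea of storing a sample in a decision vector and reading it back with a maximum of affine functions is used by Schliserman et al. (2024), building on Feldman (2016), for iterates of gradient descent. Our construction applies it to exact optimizers and spends one variable per adaptive query, which is what gives the sharp constant.

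## 2 Problem Setup

We wish to solve

$$\begin{array}{ll}\text{Minimize:}_{x\in\mathcal X}& f_0(x)\\ \text{Subject to:}& f_i(x,a_i)\le 0,\quad i=1,\dots,m.\end{array}$$

Here $\mathcal X\subset\mathbb R^p$ is compact and convex, $p\ge2$, and $f_0:\mathbb R^p\to\mathbb R$ is convex. Each $f_i:\mathbb R^p\times\mathbb R^q\to\mathbb R$ is convex in each of its two arguments. Linear constraints $a^\top x\le b_i$ are a special case. We call an instance *polyhedral* if $\mathcal X$ is a polytope, $f_0$ is linear, and each $f_i$ is a maximum of finitely many affine functions of $(x,a)$, called its *pieces*.

Everything is known except the parameters. We observe $\tilde a_i=a_i+n_i$, where the $n_i$ are iid copies of a random vector $n$ with a density. A decision is judged by

$$V(x)\triangleq\sum_{i=1}^m\mathbf 1\big(f_i(x,a_i)>0\big).$$

Fix a nonempty compact convex set $U\subset\mathbb R^q$.

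**Robust Method:**

$$\begin{array}{ll}\text{Minimize:}_{x\in\mathcal X}& f_0(x)\\ \text{Subject to:}& f_i(x,\tilde a_i+\delta)\le 0,\quad\forall\delta\in U,\ i=1,\dots,m.\end{array}\tag{1}$$

Let $x_r^*$ be the solution, with ties broken lexicographically. If (1) is infeasible, we put $x_r^*=\infty$ and count no violations. The *nominal method* is the case $U=\{0\}$. The *Gaussian case* means that $n\sim\mathcal N(0,\sigma^2I_q)$ and $U$ is the centered Euclidean ball of radius $\gamma$. We write $\Phi$ for the standard normal distribution function. Our main object is

$$W(m,p)\triangleq\sup\ \mathbb E\,V(x_r^*),$$

where the supremum is over all instances, with $U$ and the noise law fixed.

Let $h(u)=\max_{\delta\in U}u^\top\delta$. We call $u$ a *witness* for $n$ if $u^\top n+h(u)<0$. By separation, $n$ has a witness if and only if it lies in $\mathcal M\triangleq\{n:0\notin n+U\}$, that is, if and only if the uncertainty set misses the true parameter. Define

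$$\kappa\triangleq\Pr(n\in\mathcal M),\qquad \alpha\triangleq\sup_u\Pr(u\text{ is a witness for }n),\qquad\beta\triangleq\min\{\kappa,1-\alpha\}.$$

Suppose that $x$ satisfies the $i$th robust constraint and violates the true one. Any subgradient $u$ of $f_i(x,\cdot)$ at $a_i$ is then a witness for $n_i$, because

$$0\ \ge\ \max_{\delta\in U}f_i(x,\tilde a_i+\delta)\ \ge\ f_i(x,a_i)+u^\top n_i+h(u).\tag{2}$$

This event has probability at most $\alpha$ when $x$ is fixed, and at most $\kappa$ however $x$ is chosen. In the Gaussian case, $\alpha=\Phi(-\gamma/\sigma)$ and $\kappa=\Pr(\chi_q>\gamma/\sigma)$. For $\sigma\ll\gamma\ll\sigma\sqrt q$, the first number is near zero and the second is near one. The question is which of them governs the optimizer.

## 3 A Technical Lemma

Our examples rest on the fact that a linear program can carry out an adaptive search through its own noise.

A *test* is a pair $(i,\ell)$, where $\ell$ is a nonconstant affine function on $\mathbb R^q$. It *fires* if $\ell(n_i)>0$. The *outcome* of a finite, possibly empty, ordered list of tests is the first test that fires, or "none".

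A *search tree* is a finite rooted tree whose leaves all have the same depth. Each internal node carries a list and has one child per outcome, so the noise selects a leaf. Each leaf carries finitely many *claims* $(i,u)$ with $u\neq0$. A claim is *correct* if $u$ is a witness for $n_i$.

**Proposition 1.** *Fix a search tree of depth $p-1$ and $\eta>0$. There is a feasible polyhedral instance with $p$ variables and $a_1=\dots=a_m=0$ for which the following holds with probability at least $1-\eta$. If all claims at the selected leaf are correct, then (1) has a unique optimal solution, and this solution violates constraint $i$ for every claim $(i,u)$ at that leaf.*

*Proof.* Since the noise has a density, there are $0<\varepsilon<R$ and an event $\Omega$ of probability at least $1-\eta$ on which

$$\varepsilon\le|\ell(n_i)|\le R,\qquad\varepsilon\le|u^\top n_i+h(u)|\le R$$

for every test and every claim in the tree. We write $\omega$ for $(n_1,\dots,n_m)$.

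We construct linear inequalities, called *rows*, each involving at most one $a_i$. For $r=0,\dots,p-1$ we build rows in $x\in\mathbb R^r$, a cost $c_r\in\mathbb R^r$, and an affine function $\psi_v$ on $\mathbb R^r$ for each node $v$ of depth $r$. For each $\omega\in\Omega$ there will be a point $x(\omega)$ satisfying the robust rows, bounded uniformly over $\Omega$, with two properties:

(a) Every $x$ satisfying the robust rows has $c_r^\top(x-x(\omega))\ge\|x-x(\omega)\|_1$.

(b) If $v$ is the node of depth $r$ selected by $\omega$, then $\psi_v(x(\omega))\ge\psi_{v'}(x(\omega))+1$ for every other node $v'$ of that depth.

For $r=0$, take $\psi_{\rm root}=0$. To pass from $r$ to $r+1$, introduce a variable $y$ and put $\mu_j=R^{-1}(\varepsilon/(2R))^j$. For each node $v$ of depth $r$, with list $(i_1,\ell_1),(i_2,\ell_2),\dots$, add the rows

$$y\ge\psi_v(x),\qquad y\ge\psi_v(x)+\mu_j\big(\ell_j(a_{i_j})-h(\nabla\ell_j)\big)\quad\text{for all }j.$$

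The robust version of the second row is $y\ge\psi_v(x)+\mu_j\ell_j(n_{i_j})$. Together, the new robust rows say that $y\ge Y_\omega(x)$, where $Y_\omega$ is $L$-Lipschitz in the $\ell_1$ norm and $L$ does not depend on $\omega$. Put $y(\omega)=Y_\omega(x(\omega))$, which is bounded over $\Omega$.

Every feasible $(x,y)$ has $y-y(\omega)\ge-L\|x-x(\omega)\|_1$, and hence

$$y-y(\omega)\ge|y-y(\omega)|-2L\|x-x(\omega)\|_1.$$

Thus (a) holds with $c_{r+1}=((2L+1)c_r,1)$.

For (b), let $v$ be the selected node of depth $r$. Since $\mu_jR\le1$, the induction hypothesis shows that the rows of other nodes do not affect $y(\omega)$. Therefore

$$y(\omega)-\psi_v(x(\omega))=\max\Big\{0,\ \max_j\mu_j\ell_j(n_{i_j})\Big\}.$$

This number lies in $I_0=\{0\}$ if no test fires, and in $I_j=[\mu_j\varepsilon,\mu_jR]$ if test $j$ fires first. The intervals are disjoint because $\mu_{j+1}R=\mu_j\varepsilon/2$.

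Take a convex piecewise linear function on $\mathbb R$ with exactly one breakpoint in each gap between these intervals. After scaling, its affine pieces $\phi_j$ satisfy $\phi_j\ge\phi_{j'}+1$ on $I_j$ for all $j'\ne j$. For the child of $v$ with outcome $j$, define

$$\psi_{(v,j)}(x,y)=K\psi_v(x)+\phi_j\big(y-\psi_v(x)\big).$$

At $(x(\omega),y(\omega))$, the selected child exceeds its siblings by at least one. Against a child of another node, its first term is larger by at least $K$, and all second terms are bounded over $\Omega$. So (b) holds for large $K$.

Once the leaves are reached, introduce the last variable $y$. For each leaf $v$ add the rows

$$y\ge\psi_v(x),\qquad y\ge\psi_v(x)+\frac{u^\top a_i+\varepsilon}{R+\varepsilon}\quad\text{for each claim }(i,u)\text{ at }v.\tag{3}$$

Extend the cost as before. By (a), the point $(x(\omega),y(\omega))$ is the unique optimum. In the robust version of (3), the numerator is $u^\top n_i+h(u)+\varepsilon$. On $\Omega$ the fraction is thus at most one, and it is at most zero for a correct claim. If all claims at the selected leaf $v$ are correct, (b) gives $y(\omega)=\psi_v(x(\omega))$. At the true parameter $a_i=0$ the fraction is positive, so every claim row of $v$ is violated.

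Finally, let $f_i$ be the maximum of right side minus left side over the rows containing $a_i$, or $-1$ if there are none. Let $\mathcal X$ be given by the remaining rows and a large box containing all the optima above. Each row bounds one variable from below in terms of earlier ones. Hence the box can also be chosen to contain a point that satisfies all true rows with any prescribed slack. □

## 4 The Robust Method

We now determine the worst case of Formulation (1).

**Theorem 1.** *Let $T$ be the number of independent Bernoulli$(\beta)$ trials needed to obtain $p-1$ successes. For every compact convex $U$ and every noise law with a density,*

$$\kappa\,\mathbb E\min\{m,T\}\ \le\ W(m,p)\ \le\ \kappa\min\Big\{m,\frac{p+1}{\beta}\Big\},$$

*where $T$ and $(p+1)/\beta$ are infinite if $\beta=0$. The lower bound is approached by feasible polyhedral instances. In particular, $W(m,p)=\kappa m$ whenever $p>m$.*

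**Corollary 1.** *If $\beta>0$, then*

$$\big|W(m,p)-\kappa\min\{m,p/\beta\}\big|\le\frac\kappa\beta\Big(1+\frac{\sqrt m}{4}\Big).$$

*In the Gaussian case, fix $\epsilon\in(0,1)$ and let $m,q\to\infty$. Uniformly in $p$ and in $0\le\gamma\le(1-\epsilon)\sigma\sqrt q$,*

$$\frac{W(m,p)}{m}=\min\Big\{1,\ \frac{p}{m\,\Phi(\gamma/\sigma)}\Big\}+o(1).\tag{4}$$

*Proof.* Let $B\sim{\rm Binomial}(m,\beta)$. By Wald's identity,

$$\beta\,\mathbb E\min\{m,T\}=\mathbb E\min\{B,p-1\}\ge\min\{m\beta,p-1\}-\mathbb E(m\beta-B)_+.$$

The last term equals $\mathbb E|B-m\beta|/2\le\sqrt m/4$, which proves the first statement. In the Gaussian case, $1-\alpha=\Phi(\gamma/\sigma)\ge1/2$ and $\kappa\to1$. This gives (4). □

By (4), increasing the radius from zero to almost the confidence radius improves the worst case by at most a factor of two. At $p=m$ it gives no improvement in the limit.

### 4.1 Proof of Theorem 1

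The upper bound charges violations to constraints that change the solution.

**Lemma 1.** *Every instance has $\mathbb EV(x_r^*)\le\kappa\min\{m,(p+1)/\beta\}$.*

*Proof.* The bound $\kappa m$ follows from (2), so assume $\beta>0$. Let $x^{(i)}$ solve (1) with constraint $i$ removed, and let $B_i$ be the event $x^{(i)}\ne x_r^*$.

At most $p+1$ of these events occur. To see this, order points lexicographically by $(f_0(x),x_1,\dots,x_p)$, with $\infty$ last. Let $D_i$ consist of the points of $\mathcal X$ that strictly precede $x_r^*$ and satisfy the $i$th robust constraint. These sets are convex and have empty intersection. By Helly's theorem, at most $p+1$ of them already have empty intersection. If $B_i$ occurs, then $x^{(i)}\in D_l$ for all $l\neq i$, so $D_i$ belongs to that subfamily.

Let $E_i$ be the event that $x_r^*$ violates true constraint $i$. Condition on all noise vectors except $n_i$, which fixes $x^{(i)}$. If $x^{(i)}=\infty$, or if $x^{(i)}$ satisfies true constraint $i$, then $E_i$ implies $B_i$. Otherwise, (2) shows that $B_i$ has conditional probability at least $1-\alpha$, while $E_i$ has conditional probability at most $\kappa$. Hence

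$$\Pr(E_i)\le\max\Big\{1,\frac{\kappa}{1-\alpha}\Big\}\Pr(B_i)=\frac\kappa\beta\Pr(B_i).$$

Summing over $i$ proves the lemma. □

The lower bound needs a list that finds a witness whenever one exists, yet fires as rarely as possible. The two cases of the next lemma correspond to the two cases of the preceding proof.

**Lemma 2.** *Let $A=\mathcal M$, or let $A=\{n:u_0^\top n+h(u_0)\ge0\}$ for some $u_0\ne0$. For every $\eta>0$ there is a list of tests on $n$, with nonzero vectors assigned to some of its outcomes, such that with probability at least $1-\eta$:*

1. *some test fires if and only if $n\in A$;*
2. *the outcome carries a vector if and only if $n\in\mathcal M$, and that vector is a witness for $n$.*

*Proof.* The set $\mathcal M$ is the union of the open half-spaces $\{n:u^\top n+h(u)<0\}$. Finitely many of them, with normals $u_j$, cover all but probability $\eta$ of it. If $A=\mathcal M$, take $\ell_j(n)=-u_j^\top n-h(u_j)$ and assign $u_j$ to outcome $j$.

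In the second case, assign $u_0$ to "none" and put $g(n)=u_0^\top n+h(u_0)$. Choose $R$ large, and then $\zeta,r>0$ small, so that $2\zeta R<\|u_0\|_2$ and, with probability at least $1-\eta$,

$$\|n\|_2\le R,\qquad g(n)\notin[0,2\zeta R^2),\qquad{\rm dist}(0,n+U)\notin(0,2r].$$

We consider only such $n$. Define

$$Q(n)=g(n)+\zeta(\|n\|_2^2-R^2),\qquad\xi=\zeta\min\{R^2,r^2/2\},$$

and let $D$ be the compact set $\{n:\|n\|_2\le R,\ g(n)\ge2\zeta R^2\}$. Choose $z_1,\dots,z_N\in D$ so that each $n\in D$ has an index $l$ with

$$|\nabla Q(z_l)^\top(n-z_l)|<\xi,\qquad Q(z_l)>Q(n)-\xi.$$

Order these points by decreasing $Q$, and use the tests $\ell_j(n)=\nabla Q(z_j)^\top(n-z_j)+\xi$. They are nonconstant because $2\zeta R<\|u_0\|_2$. If test $j$ fires, expanding $Q$ at $z_j$ gives

$$Q(n)>Q(z_j)-\xi+\zeta\|n-z_j\|_2^2.\tag{5}$$

Since $Q(z_j)\ge\zeta R^2\ge\xi$, this implies $g(n)\ge Q(n)>0$. Conversely, if $n\in A$, then $n\in D$ and test $l$ fires. This proves the first property.

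For $n\in A$, the first test $j$ to fire has $Q(z_j)\ge Q(z_l)>Q(n)-\xi$. By (5), $\|n-z_j\|_2<r$, so the outcome locates the noise to within $r$. Whenever ${\rm dist}(0,z_j+U)>r$, assign to outcome $j$ a unit vector $u$ with $u^\top z_j+h(u)<-r$. This vector is a witness for $n$. If $n\in\mathcal M$, then ${\rm dist}(0,n+U)>2r$, so a vector has indeed been assigned. For $n\notin A$, the vector $u_0$ is a witness by definition. □

*Proof of Theorem 1.* Lemma 1 is the upper bound. For the lower bound, take a set $A$ and a list from Lemma 2, and build a tree of depth $p-1$ as follows. The root carries $m$ copies of the list, applied to $n_1,\dots,n_m$ in this order. If the outcome at a node is a test on $n_i$, the corresponding child carries the copies for $n_{i+1},\dots,n_m$. After the outcome "none", all lists are empty.

A leaf determines the outcome of the list on each of $n_1,\dots,n_I$, where $I$ is the $(p-1)$th index on which the list fires, or $m$ if there is no such index. At that leaf, claim $(i,u)$ for each $i\le I$ whose outcome carries a vector $u$.

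Extend the noise to an infinite iid sequence, and let $T_A$ be the $(p-1)$th index with $n_i\in A$. By Proposition 1 and Lemma 2, with probability at least $1-(m+1)\eta$,

$$V(x_r^*)\ge\sum_{i=1}^{\min\{m,T_A\}}\mathbf 1(n_i\in\mathcal M).$$

The event $T_A\ge i$ is independent of $n_i$. Taking expectations and letting $\eta\to0$ gives $W(m,p)\ge\kappa\,\mathbb E\min\{m,T_A\}$. The right side is continuous in $\Pr(n\in A)$, which can be made equal to $\kappa$ or arbitrarily close to $1-\alpha$. This proves the lower bound. If $p>m$, then $T\ge m$ and the two bounds agree. □

### 4.2 A common constraint function

The general model of Xu et al. (2012) uses one function $f$ for all constraints. Formula (4) remains true under this restriction.

Build the tree above using only the first $q-2$ noise coordinates. This leaves $\alpha$ unchanged, and $\kappa$ still tends to one. Let $w_1,\dots,w_m$ be distinct unit vectors in the plane of the last two coordinates. Add $\zeta w_i$ to the gradient of every test on $n_i$, and to the vector of every claim on constraint $i$. As $\zeta\downarrow0$, the probability that this changes the selected leaf or the correctness of a claim tends to zero.

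Apply Proposition 1 to the modified tree, and set

$$a_i=Lw_i,\qquad f(x,a)=\max_i f_i(x,a-a_i).$$

For $l\ne i$, each piece of $f_i(x,a_l+z-a_i)$ contains a positive multiple of $L\,w_i^\top(w_l-w_i)$, which tends to $-\infty$ as $L\to\infty$. Hence, for large $L$, we have $f(x,a_l+z)=f_l(x,z)$ for all $x\in\mathcal X$ and all $z$ in any prescribed bounded set. The two instances then have the same true constraints and, with probability arbitrarily close to one, the same robust constraints.

### 4.3 An explicit example

Proposition 1 uses coefficients of very different sizes. The following example exhibits the failure with three variables and coefficients of $O(q)$ bits.

Take the Gaussian case with $\sigma=1$, $\gamma\le\frac34\sqrt q$ and one constraint, whose true parameter is zero. Superscripts denote coordinates. For $s\in\{\pm1\}^q$, let $t_s=\sum_ls^{(l)}2^{-l}$. Distinct sign vectors give numbers at least $2^{1-q}$ apart. Minimize $z+y/(2q^2)$ over $|t|\le1$, $t^2\le y\le2$, $0\le z\le3q$, subject to

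$$\max\Big\{\sum_{l=1}^q\Big|a^{(l)}-\frac{2^{-l}t}{q^2}\Big|-z,\ \ \max_s\Big[2t_st-t_s^2-y+\frac{4^{-q}}{q}(1-s^\top a)\Big]\Big\}\le0.$$

Since $\sqrt{2/\pi}>3/4$, with probability $1-O(1/q)$ we have $\min_l|n^{(l)}|>q^{-2}$ and $1+\gamma\sqrt q\le\|n\|_1\le2q$. Let $s^*$ be the sign vector of $n$. The first robust inequality then reads

$$z\ge\|n\|_1+\gamma\sqrt q-t_{s^*}t/q^2.$$

Under this inequality alone, the unique optimum has $t=t_{s^*}$ and $y=t^2$. The binary digits of $t$ thus record the signs of the noise. At this point, the robust version of piece $s$ equals

$$-(t_s-t_{s^*})^2+\frac{4^{-q}}{q}\big(1+\gamma\sqrt q-s^\top n\big).$$

This is nonpositive for $s=s^*$, and at most $-4^{1-q}+4^{1-q}=0$ otherwise. So the point solves (1). At the true parameter, piece $s^*$ equals $4^{-q}/q>0$, and the constraint is violated.

## 5 The Nominal Method

For linear constraints with $\|x\|_2\le1$ and $p\approx m$, Theorem 1 of Xu et al. (2012) shows that the nominal solution $x_o^*$ violates only a fraction $O(\sigma/c)$ of the constraints by more than $c$. Such constraints are 1-Lipschitz in the parameter. Convexity and this Lipschitz bound do not suffice for the conclusion.

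**Corollary 2.** *Let the noise be $\mathcal N(0,\sigma^2I_q)$, let $0\le c\le(1-\epsilon)\sigma\sqrt q$ for a fixed $\epsilon>0$, and let $m,q\to\infty$. There are feasible polyhedral instances, with constraints 1-Lipschitz in $a$, for which*

$$\mathbb E\,\frac1m\sum_{i=1}^m\mathbf 1\big(f_i(x_o^*,a_i)>c\big)\ge\min\Big\{1,\frac{p}{m\,\Phi(c/\sigma)}\Big\}-o(1).$$

*Proof.* Take the instances of Theorem 1 for the radius $\gamma=c$, and call their constraint functions $g_i$. Every piece has a nonzero gradient in $a$. Rescale each piece so that this gradient has unit length, which changes no feasible set. Then $\max_{\|\delta\|_2\le c}g_i(x,a+\delta)=g_i(x,a)+c$.

The nominal method for $f_i=g_i+c$ is therefore the robust method for $g_i$, and $f_i>c$ exactly when $g_i>0$. The last paragraph of the proof of Proposition 1 supplies a feasible point. □

## 6 Constraints of Low Complexity

The examples above may use a very large number of pieces. In this section we show that the algebraic complexity of the constraints controls the radius they need. We work in the Gaussian case.

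We say that $f$ has *complexity at most $k$* if, for every $a$ and every $\lambda>0$, there are polynomial maps $u_1,\dots,u_k:\mathbb R^p\to\mathbb R^q$ of degree at most $k$ with the following property. Whenever $f(x,a)>\lambda$, some $j$ satisfies

$$u_j(x)^\top(a'-a)<0\quad\text{for all }a'\text{ with }f(x,a')\le0.\tag{6}$$

Below, *bi-affine* means affine in each of $x$ and $a$.

**Lemma 3.** *The following constraints have bounded complexity.*

1. *A maximum of at most $k$ polynomials of degree at most $k$, each convex in $a$, has complexity at most $k$.*
2. *The function $\|y(x,a)\|_2-t(x,a)$, with $y$ and $t$ bi-affine, has complexity at most $3$, whatever the dimension of $y$.*
3. *The function $\lambda_{\max}(M(x,a))$, with $M$ a bi-affine symmetric $N\times N$ matrix, has complexity at most $2N$.*

*Proof.* For the first part, take the gradients of the polynomials in $a$.

For the second, evaluate $y$ and $t$ at a violated pair $(x,a)$. Put $w=2ty/(\|y\|_2^2+t^2)$ if $t>0$, and $w=y/(1+\|y\|_2^2)$ otherwise. In both cases $\|w\|_2\le1$ and $w^\top y>t$. The gradient of the affine function $a'\mapsto w^\top y(x,a')-t(x,a')$ therefore satisfies (6). Clearing the positive denominators gives two polynomial maps of degree at most three.

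For the third, suppose $\lambda_{\max}(M(x,a))>\lambda$. Then $S=\lambda I-M(x,a)$ is not positive definite. Let $\Delta_j$ be its first nonpositive leading principal minor, with $\Delta_0=1$. Let $v$ be the last column of the adjugate of the leading $j\times j$ block, padded with zeros. Then $v_j=\Delta_{j-1}>0$ and $v^\top Sv=\Delta_{j-1}\Delta_j\le0$, so $v^\top M(x,a)v>0$. The gradient of $a'\mapsto v^\top M(x,a')v$ satisfies (6). For each of the $N$ values of $j$, it is a polynomial in $x$ of degree at most $2N-1$. □

As in Xu et al. (2012), put $\tau\triangleq\max\{p/m,1\}$. We write $C$ for universal constants.

**Theorem 2.** *Let $k\ge2$ and $\gamma>0$.*

*(i) Suppose all constraints have complexity at most $k$. With probability at least $1-\theta$, every $x$ feasible for (1) satisfies*

$$\frac{V(x)}{m}\le\frac{C\sigma\big(\sqrt{\tau\log k}+\sqrt{\log(1/\theta)/m}\big)}{\gamma}.$$

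*(ii) Suppose $k\le2q$. Let $W_k$ be the supremum of $\mathbb EV(x_r^*)$ over feasible polyhedral instances with at most $k$ pieces per constraint. Then*

$$\min\{m,\lfloor p/2\rfloor\}\big(1-\Phi(\gamma/\sigma)^{\lfloor k/2\rfloor}\big)\ \le\ W_k\ \le\ mk\,\Phi(-\gamma/\sigma).$$

Part (i) extends the robust guarantee of Xu et al. (2012) to second-order cone constraints with only a constant loss. For matrix inequalities of order $N\ge 2$, it loses a factor of order $\sqrt{\log N}$.

Part (ii) shows that the factor $\sqrt{\log k}$ cannot be removed when $p$ is comparable to $m$. For $p\ge2m$ and $k\to\infty$, it gives a sharp threshold. The ratio $W_k/m$ tends to one if $\gamma\le(1-\epsilon)\sigma\sqrt{2\log k}$, and to zero if $\gamma\ge\sigma\sqrt{2\log k}$.

*Proof.* (i) We use three standard results.

- A family of $N\ge p$ polynomials of degree at most $k$ in $p$ variables has at most $(8ekN/p)^p$ sign patterns (Warren, 1968; Goldberg & Jerrum, 1995).
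- Under any probability measure, a class of sets of VC dimension at most $D$ has $L_2$ covering number at most $(2/\varepsilon)^{CD}$ at scale $\varepsilon\in(0,1)$.
- For a standard Gaussian vector $g$, we have $\mathbb E\sup_{z\in Z}z^\top g\le C\int_0^\infty\sqrt{\log N(Z,r)}\,dr$, where $N(Z,r)$ is the Euclidean covering number.

The last two are due to Dudley (see Vershynin, 2018, Chapter 8).

Fix $\lambda>0$, and take the polynomial maps of each $f_i$ at $a_i$. For $J=(j_1,\dots,j_m)\in\{0,\dots,k\}^m$, let $\hat u_i(x)$ be the $j_i$th map of constraint $i$, normalized to unit length. Put $\hat u_i(x)=0$ if $j_i=0$ or the map vanishes. Define

$$Z_J=\sup_x\sum_{i=1}^m-\hat u_i(x)^\top n_i.$$

If a point feasible for (1) violates $s$ true constraints by more than $\lambda$, then (6) gives $Z_J\ge\gamma s$ for some $J$.

Fix $J$, and consider the subsets $H_x=\{(i,w):\hat u_i(x)^\top w>0\}$ of $\{1,\dots,m\}\times\mathbb R^q$. Whether a given pair lies in $H_x$ is decided by the sign of one polynomial in $x$ of degree at most $k$. By the first result, this class has VC dimension at most $D=Cp\log k$.

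Let $i$ be uniform and $w$ standard Gaussian. For two unit vectors, the probability that $w$ separates them is their angle divided by $\pi$. If exactly one vector is zero, the two memberships disagree with probability $1/2$. In all cases,

$$\Pr\big((i,w)\in H_x\triangle H_{x'}\big)\ge\frac1{2\pi m}\sum_{i=1}^m\|\hat u_i(x)-\hat u_i(x')\|_2^2.$$

By the second result, the vectors $(\hat u_i(x))_{i\le m}$ can be covered by $(2/\varepsilon)^{CD}$ balls of radius $\varepsilon\sqrt{2\pi m}$. The third result then gives $\mathbb EZ_J\le C\sigma\sqrt{mD}$.

Each $Z_J$ is $\sqrt m$-Lipschitz in the noise. By Gaussian concentration and a union bound, with probability at least $1-\theta$,

$$\max_JZ_J\le C\sigma\sqrt{mp\log k}+\sigma\sqrt{2m\big(m\log(k+1)+\log(1/\theta)\big)}.$$

Dividing by $\gamma m$ proves the bound for violations larger than $\lambda$. The events on which that bound fails increase as $\lambda\downarrow0$, so (i) follows.

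(ii) By (2), a violation requires the gradient in $a$ of one of the $k$ pieces to be a witness. This gives the upper bound.

For the lower bound, take a single constraint and a tree of depth one. Its tests are $\ell_j(n)=-e_j^\top n-\gamma$ for $j\le\lfloor k/2\rfloor$, and leaf $j$ claims $e_j$. The claim at the selected leaf is always correct, and some test fires with probability $1-\Phi(\gamma/\sigma)^{\lfloor k/2\rfloor}$. Proposition 1 realizes this tree with two variables and $2\lfloor k/2\rfloor$ pieces.

Place $\min\{m,\lfloor p/2\rfloor\}$ copies on disjoint variables and add their objectives. Fix the remaining variables at zero, and make the remaining constraints vacuous. Letting $\eta\to0$ proves the bound. □

## 7 The Centroid Method

Theorem 1 limits a particular method. For jointly convex constraints, we now show that a different method does much better, and that its order of violation is optimal. We stay in the Gaussian case, with $\gamma>0$.

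Fix in advance a finite set $\Lambda$ of objective levels, the largest being at least $\max_{\mathcal X}f_0$. If (1) is feasible, round its optimal value up to the nearest $t\in\Lambda$.

**Centroid Method:** return the centroid $x_c^*$ of

$$\big\{x\in\mathcal X:\ f_0(x)\le t,\ \ f_i(x,\tilde a_i+\delta)\le0\ \ \forall\|\delta\|_2\le\gamma/2,\ i=1,\dots,m\big\}.\tag{7}$$

With $2^p$ equally spaced levels, $f_0(x_c^*)$ exceeds the robust value by at most $2^{-p}$ times the range of $f_0$ on $\mathcal X$. As before, no violations are counted when (1) is infeasible.

**Theorem 3.** *(i) Suppose every $f_i$ is jointly convex in $(x,a)$. With probability at least $1-\theta$,*

$$V(x_c^*)\le\frac{32\sigma^2}{\gamma^2}\Big(p\log3+\log\frac{7|\Lambda|}{\theta}\Big).$$

*(ii) Suppose $1\le\gamma^2/\sigma^2\le\min\{p,q\}/2$. For every method, possibly randomized, that returns a point whenever (1) is feasible, there is a feasible jointly convex instance on which*

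$$\mathbb EV\ge\frac1{80}\min\Big\{m,\frac{p\sigma^2}{\gamma^2}\Big\}.$$

The proof of (i) adapts the volume comparison used for the exponential mechanism (McSherry & Talwar, 2007; Bassily et al., 2014), and the principle that a stable random choice does not overfit (Dwork et al., 2015).

*Proof.* (i) Fix $t\in\Lambda$, and let $K_i(x)=\{a:f_i(x,a)\le0\}$. Let $Y$ be the set of $x\in\mathcal X$ with $f_0(x)\le t$ and all $K_i(x)$ nonempty. This set is convex and does not depend on the noise. We may assume it is nonempty, and we take volumes in its affine hull.

On $Y\times\mathbb R^q$, define the truncated signed distance

$$g_i(x,a)=\max\Big\{-\gamma,\ \sup_{\|u\|_2=1}\Big(u^\top a-\sup_{b\in K_i(x)}u^\top b\Big)\Big\}.$$

Joint convexity makes the inner supremum concave in $x$. So $g_i$ is finite, convex, and 1-Lipschitz in $a$. For $0\le r\le\gamma$, we have $g_i(x,a)\le-r$ exactly when $K_i(x)$ contains the ball of radius $r$ about $a$.

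For $\omega=(n_1,\dots,n_m)$, put

$$S_r(\omega)=\{x\in Y:\max_ig_i(x,a_i+n_i)\le r\}.$$

The set (7) is $S_{-\gamma/2}(\omega)$. Let $G_t$ be the event that $S_{-\gamma}(\omega)$ is nonempty. It holds whenever the method selects the level $t$.

On $G_t$, contraction toward a point of $S_{-\gamma}$ by the factor $\gamma/(2r+2\gamma)$ maps $S_r$ into $S_{-\gamma/2}$, for every $r\ge0$. Since the sets $S_r$ increase to $Y$, it follows that $S_{-\gamma/2}$ has positive volume. Taking $r=\gamma/2$ gives

$${\rm vol}\,S_{\gamma/2}(\omega)\le3^p\,{\rm vol}\,S_{-\gamma/2}(\omega).\tag{8}$$

Fix $s>0$ and $x\in Y$ with $V(x)\ge s$. For each violated constraint, choose a subgradient $u_i$ of $g_i(x,\cdot)$ at $a_i$, so that $\|u_i\|_2\le1$. Put $u_i=0$ for the other constraints, and let $v=(\gamma/2)(u_1,\dots,u_m)$.

Suppose $\omega\in G_t$ and $x\in S_{-\gamma/2}(\omega)$. Each violated constraint has $u_i^\top n_i\le-\gamma/2$, and hence $\|n_i+v_i\|_2^2\le\|n_i\|_2^2-\gamma^2/4$. The noise density $\varphi$ therefore satisfies

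$$\varphi(\omega)\le e^{-s\gamma^2/(8\sigma^2)}\varphi(\omega+v).$$

The Lipschitz property gives $S_{-\gamma/2}(\omega)\subset S_0(\omega+v)\subset S_{\gamma/2}(\omega)$. Let $\pi(\cdot\mid\omega)$ be the uniform density on $S_0(\omega)$, or zero if that set has no volume. By (8),

$$\frac{\varphi(\omega)}{{\rm vol}\,S_{-\gamma/2}(\omega)}\le3^pe^{-s\gamma^2/(8\sigma^2)}\,\pi(x\mid\omega+v)\,\varphi(\omega+v).$$

Integrate first over the admissible $\omega$, noting that $v$ depends only on $x$, and then over $x$. Let $b_t$ be the fraction of the volume of (7) on which $V\ge s$, with $b_t=0$ outside $G_t$. We obtain

$$\mathbb E\,b_t\le3^pe^{-s\gamma^2/(8\sigma^2)}.$$

Every closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960). So each constraint violated by $x_c^*$ is violated by a uniform point of (7) with probability at least $1/e$. That point violates at least a quarter of these constraints with probability at least $(1/e-1/4)/(3/4)>1/7$.

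Thus $V(x_c^*)\ge4s$ implies $b_t>1/7$ for some $t\in\Lambda$. By Markov's inequality and a union bound,

$$\Pr\big(V(x_c^*)\ge4s\big)\le7|\Lambda|\,3^pe^{-s\gamma^2/(8\sigma^2)}.$$

Setting the right side equal to $\theta$ proves (i).

(ii) Let $d=\lceil2\gamma^2/\sigma^2\rceil\le\min\{p,q\}$, and choose $r=\min\{m,\lfloor p/d\rfloor\}$ disjoint blocks of $d$ variables. For $i\le r$, let $f_i$ be the distance between block $i$ and the first $d$ coordinates of $a$, minus $\gamma$. The other constraints are vacuous. Take $f_0=0$ and $\mathcal X=[-2L,2L]^p$.

Draw the first $d$ coordinates of each $a_i$ independently and uniformly from $Q=[-L,L]^d$, and set the others to zero. The true problem is feasible, and (1) is feasible with probability tending to one as $L\to\infty$. Up to an error $o(1)$, we may thus assume that the method always returns a point.

Condition on the method's randomness and on all observations except the first $d$ coordinates of $\tilde a_i$, which we call $y$. Block $i$ of the output is then a function $z(y)$. Let $\varphi_d$ be the $\mathcal N(0,\sigma^2I_d)$ density. The probability that $y\in Q$ and constraint $i$ holds is at most

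$$\frac1{{\rm vol}\,Q}\int_Q\int_{\|a-z(y)\|_2\le\gamma}\varphi_d(y-a)\,da\,dy\le\Pr(\sigma\chi_d\le\gamma),$$

because the centered ball has the largest Gaussian measure among balls of a given radius. Also, $\Pr(y\notin Q)\to0$.

The Paley–Zygmund inequality gives $\Pr(\chi_d^2>d/2)\ge1/12$. The average of $\mathbb EV$ over the parameters is therefore at least $r/12-o(1)$. Since $\lfloor p/d\rfloor\ge p\sigma^2/(6\gamma^2)$, some choice of parameters satisfies (ii) when $L$ is large. □

## 8 Discussion

Convexity alone does not support the small radius that suffices for linear programs. Over general convex constraints, the worst case of the robust method is governed by the ratio $p/m$, the probability $\kappa$ that the uncertainty set misses the parameter, and the probability $\alpha$ that it does so in a fixed direction. Under Gaussian noise and with $p\approx m$, a radius of order $\sigma$ is restored by bounded algebraic complexity or, for jointly convex constraints, by taking a centroid.

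Several questions remain. Our lower bound for matrix inequalities uses diagonal matrices in which each noisy parameter appears in two entries. We do not know whether the factor $\sqrt{\log N}$ is needed when every entry on and above the diagonal carries independent noise. The instances attaining Theorem 1 are badly conditioned, and it would be useful to know the exact worst case at a given numerical precision. Finally, Theorem 3 leaves a constant factor between its bounds, and we do not know whether the rounding of the objective can be avoided.
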